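# Sharp scaling laws for entropy production in a two-temperature system under bounded control effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system whose degrees of freedom are held at different temperatures leaks heat whenever a potential couples them. We determine, up to constant factors, how well a controller can suppress this leak. The system is an overdamped particle in the plane, steered in a fixed time by an arbitrary time-dependent potential whose integrated mean-square force is at most $E$. The end-point densities are real-analytic, with log-Hessians between two negative constants. For large $E$, the least entropy production exceeds the weighted Wasserstein bound by an amount that obeys one of three laws. The excess is zero if a potential generates the Wasserstein geodesic. Otherwise it has exact order $E^{-9/5}$ if the end-points have the same copula, and exact order $E^{-1}$ if they do not. We also show that the greatest work of a cycle with entropy production at most $s$ has exact order $\sqrt{sE}$ for $C/E\le s\le E/C$. In particular, potential forces can approach Carnot efficiency while both baths remain attached.

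## I. Introduction

A device that draws on two heat baths at once also connects them, and the resulting heat flow produces entropy whether or not the device does anything useful. The simplest example is the Brownian gyrator [2], a particle in the plane whose coordinates fluctuate at different temperatures. We ask how much of this loss can be avoided by shaping the potential.

With a single bath, the least entropy produced in a finite-time transition is given by a squared Wasserstein distance [3]. Movilla Miangolarra, Taghvaei and Georgiou [1] extended this formula to anisotropic temperatures when non-conservative forces are available. For potential forces they identified an additional housekeeping cost, showed that it vanishes between product states, and derived necessary conditions for optimality. They left open the construction of optimal controls between general states and the trade-off between work and entropy production.

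The engines studied in [5] use quadratic potentials. Zhao and Xu [6] recently showed that anharmonic traps extract work at periods too short for harmonic ones. Carnot efficiency is known to be approachable in steady state under a non-conservative load [8], [9]. For jump processes with fixed symmetric rates, conservative driving is optimal to within a factor $4/3$ [7]. None of these results gives the size of the unavoidable housekeeping cost under general potentials.

We answer both questions of [1] in the plane, to sharp order. The controller's resource is the mean-square force. A bound on this quantity, imposed at each instant, was used in [4] for engines that alternate between baths. We bound its time integral.

The upper bounds come from cutting the state into cells by thin walls parallel to the axes. The walls interrupt circulating probability currents, as lamination interrupts eddy currents in a transformer. The main difficulty is to prove that no other protocol does better.

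Section II sets up the model, and Section III states the three laws. Section IV constructs protocols that achieve them. Section V proves the matching lower bounds, by showing that every efficient protocol must build walls and that walls are expensive in a shearing flow. Section VI treats work extraction. The Appendix proves the rigidity lemma on which the lower bounds rest.

## II. The thermodynamic system

### A. Protocols, entropy production and effort

Choose units in which the Boltzmann constant, the friction coefficient and the duration of the transition equal $1$. The dynamics are
$$dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2T}\,dB_t,\qquad T=\operatorname{diag}(T_1,T_2),\quad T_1>T_2>0 .$$
The density of $X_t$ satisfies
$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla U-T\nabla\log\rho. \tag{1}$$
The total entropy production [1] and the control effort are
$$S=\iint\rho\,|v|^2_{T^{-1}},\qquad \mathcal E=\iint\rho\,|\nabla U|^2_{T^{-1}}.$$
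Here $|v|_M^2=v'Mv$, and double integrals are over $[0,1]\times\mathbb R^2$.

An *admissible protocol* is a weakly continuous curve of probability densities from $\rho_0$ to $\rho_f$, together with a measurable $U$, such that:

- for almost every $t$, both $\rho_t$ and $U_t$ are smooth and $\rho_t>0$;
- equation (1) holds in distributions;
- $S$ and $\mathcal E$ are finite.

Each such curve is the family of marginals of a weak solution of the Langevin equation [10]. Jumps of $U$ in time are allowed. We do not impose the global Lipschitz and Hessian bounds of [1] at intermediate times.

**Assumption A.** The densities $\rho_0$ and $\rho_f$ are positive and real-analytic, and each satisfies $c\,\mathrm{Id}\le-\nabla^2\log\rho\le C\,\mathrm{Id}$.

Throughout, positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $T,\rho_0,\rho_f$.

### B. The transport geodesic

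Let $\Psi$ be the optimal map from $\rho_0$ to $\rho_f$ for the cost $|x-y|^2_{T^{-1}}$, and let $S_*$ be the optimal cost. Put $\Psi_t=(1-t)\mathrm{Id}+t\Psi$ and $\bar\rho_t=\Psi_t\#\rho_0$.

In the coordinates $T^{-1/2}x$, the map $\Psi$ is the gradient of a convex function. Under Assumption A, Caffarelli's theorems [11] show that this function is smooth, with Hessian between two positive constants. It is analytic by elliptic regularity. Hence the maps $\Psi_t$ are analytic and uniformly bi-Lipschitz. Their velocity field is uniformly Lipschitz and satisfies
$$\bar v=T\nabla\phi,\qquad \partial_t\phi+\tfrac12|\nabla\phi|_T^2=0 .$$

Differentiating the Monge–Ampère equation gives a uniformly elliptic equation for each component of $\Psi$, with right side $O(1+|x|)$. The planar interior $W^{2,2}$ estimate, which requires only bounded coefficients [12], bounds $\nabla^2\Psi$ in $L^2$ of the unit disc about $x$ by $C(1+|x|)$. Thus $\bar\rho_t$ has uniformly bounded Fisher information.

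For an admissible protocol, set $u=v-\bar v$. Then $|v|^2_{T^{-1}}=|u|^2_{T^{-1}}+2(\partial_t\phi+v\cdot\nabla\phi)$. By (1), the integral of the last term against $\rho$ depends only on the end-points. The integration is legitimate because $\phi$ grows at most quadratically and finite $S$ bounds the second moments. Comparison with $(\bar\rho,\bar v)$ gives
$$S-S_*=\iint\rho\,|u|^2_{T^{-1}}. \tag{2}$$

Define $h=\rho e^{\phi}$, $\bar h=\bar\rho e^\phi$ and $m=\partial_1\partial_2\log\bar h$. Then
$$u=-\nabla U-T\nabla\log h. \tag{3}$$
Since $T_1\ne T_2$, a potential generates the geodesic exactly when $m\equiv0$.

Two densities have the *same copula* if one is the image of the other under increasing maps of the separate coordinates. Such a map is a gradient of a convex function in the coordinates $T^{-1/2}x$, and is therefore optimal (cf. [13]). It follows that $\rho_0$ and $\rho_f$ have the same copula exactly when $\partial_1\partial_2\phi\equiv0$.

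## III. Minimal entropy production under bounded effort

Let
$$G(E)=\inf\{S-S_*:\ \text{admissible protocols with }\mathcal E\le E\}.$$

**Theorem 1.** *Under Assumption A, the following hold for all sufficiently large $E$.*

1. *If $m\equiv0$, then $G(E)=0$.*
2. *If $m\not\equiv0$ and the end-points have the same copula, then $G(E)\asymp E^{-9/5}$.*
3. *If $m\not\equiv0$ and the end-points have different copulas, then $G(E)\asymp E^{-1}$.*

Part 1 follows from Section II-B. Parts 2 and 3 follow from Propositions 1–4 below.

When the copulas agree, $m\equiv0$ means that the end-points are product states. Thus the least entropy production of a cycle through a non-product state satisfying Assumption A has order $E^{-9/5}$.

**Corollary 1.** *For nondegenerate Gaussian end-points with correlation coefficients $r_0,r_f$, and for large $E$,*
$$G(E)=0\ \text{ if } r_0=r_f=0,\qquad G(E)\asymp E^{-9/5}\ \text{ if } r_0=r_f\neq0,\qquad G(E)\asymp E^{-1}\ \text{ if } r_0\ne r_f .$$

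*Proof.* Gaussian copulas agree exactly when the correlation coefficients do. It remains to show that $m\not\equiv0$ when $r_0\ne r_f$.

In the coordinates $T^{-1/2}x$, write $\nabla\Psi_t=\mathrm{Id}+tA$ and let $\Sigma_0$ be the initial covariance. Then $m$ is a nonzero multiple of the off-diagonal entry of
$$A(\mathrm{Id}+tA)^{-1}-(\mathrm{Id}+tA)^{-1}\Sigma_0^{-1}(\mathrm{Id}+tA)^{-1}.$$
The symmetric matrix $A$ is not diagonal. It therefore has a simple eigenvalue $\lambda\ne0$ whose eigenvector $e$ satisfies $e_1e_2\ne0$. The entry is a rational function of $t$ with a double pole at $-1/\lambda$, so it does not vanish identically on $[0,1]$. ∎

**Remark 1.** The exponent $9/5$ comes from the following balance. Making a state a product on cells of size $L$ displaces mass by $L^3$ and costs $L^6$. Walls of width $w$ cost $w^3/L$ in entropy and $1/(wL)$ in effort. With $w=L^{7/3}$, the entropy is $L^6$ and the effort is $L^{-10/3}$. When the copula changes, the geodesic shears the walls, and keeping them aligned becomes the dominant cost. □

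## IV. Protocols with walls

### A. From paths of densities to potentials

For later use, put $\Gamma(\rho,v)=-\iint v_1\,\partial_1\rho$.

**Lemma 1.** *Let $\sigma_t\geq 0$ be a weakly continuous curve of probability densities from $\rho_0$ to $\rho_f$, with $\partial_t\sigma+\nabla\cdot(\sigma\omega)=0$. For almost every $t$, let $\sigma_t$ and $\sigma_t\omega_t$ be smooth, and let $V_t$ be smooth on $\{\sigma_t>0\}$. Suppose that*
$$\mathcal K=\iint\sigma|\omega-\bar v|^2,\qquad \mathcal D=\iint\sigma|\omega+\nabla V+T\nabla\log\sigma|^2,\qquad \mathcal I=\iint\sigma|\nabla\log\sigma|^2$$
*are finite. Then for every $\epsilon>0$ there is an admissible protocol with*
$$S-S_*\lesssim\mathcal K+\mathcal D+\epsilon,\qquad \mathcal E\lesssim1+\mathcal K+\mathcal D+\mathcal I,$$
$$|\Gamma(\rho,v)-\Gamma(\sigma,\omega)|\lesssim\sqrt{\mathcal D(1+\mathcal I)}+\epsilon .$$

*Proof.* For small $\nu>0$, put $\rho=(1-\nu)\sigma+\nu\bar\rho$ and $J=(1-\nu)\sigma\omega+\nu\bar\rho\bar v$. Let $-\nabla U_t$ be the $L^2(\rho_t)$ projection of $(J+T\nabla\rho)/\rho$ onto the closure of $\{\nabla\Phi:\Phi\in C_c^\infty\}$. Elliptic regularity makes $U_t$ smooth. The field $J/\rho-v$ is orthogonal to gradients, so (1) holds.

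By convexity of $(J,\rho)\mapsto|J|^2/\rho$, for each $\Phi\in C_c^\infty$,
$$\int\rho\,|J/\rho-v|^2\le\int\sigma|\omega+T\nabla\log\sigma+\nabla\Phi|^2+\nu\int\bar\rho\,|\bar v+T\nabla\log\bar\rho+\nabla\Phi|^2 .$$
We can approximate $\nabla V_t$ in $L^2(\sigma_t)$ by such $\nabla\Phi$. To do so, truncate $V_t$, multiply by slowly varying cutoffs in $x$ and in $\log\sigma_t$, and mollify. Finite Fisher information makes the cutoff errors small.

The choice $\Phi=0$ gives a majorant that is integrable in time. Hence
$$\limsup_{\nu\to0}\iint\rho|J/\rho-v|^2\le\mathcal D.$$
Convexity also gives $\iint\rho|J/\rho-\bar v|^2\le\mathcal K$ and $\iint|\nabla\rho|^2/\rho\le\mathcal I+C\nu$. Finally, $\Gamma(\rho,J/\rho)\to\Gamma(\sigma,\omega)$ by dominated convergence. The claims follow from (1), (2) and Cauchy–Schwarz. ∎

Suppose that on a rectangle $\sigma=\sigma_1(x_1)\sigma_2(x_2)$ and each $\omega_i$ depends only on $x_i$. Then $\omega+T\nabla\log\sigma$ is a gradient there, and the rectangle contributes nothing to $\mathcal D$. Different components of $\{\sigma_t>0\}$ can be treated independently.

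### B. Walls

Fix an even function $p\ge0$ with $\sqrt p$ smooth. Require that it vanish exactly on $[-1,1]$, increase on $[1,2]$, equal $1$ outside $[-3,3]$, and satisfy $\int(p-1)=0$. Its primitive $P(s)=\int_0^sp$ obeys $|P|\lesssim p$ on $[-3,3]$.

A *wall of width $w$* at $x_i=\lambda$ is made by moving the mass at $x_i$ to the point $x_i'$ given by
$$x_i-\lambda=wP\big((x_i'-\lambda)/w\big).$$
This empties the strip $|x_i'-\lambda|\le w$, changes nothing beyond distance $3w$, and multiplies the density by the Jacobian $p$. Since it acts on one coordinate, it preserves the product structure described above.

The bound $|P|\lesssim p$ has two consequences. Varying $w$ moves nearby mass at speed $O(|\dot w|)$. Also, a normal velocity bounded by $A|x_i-\lambda|$ before the map is $O(Aw)$ near the wall afterwards.

All densities in this section are $O(e^{-c|x|^2})$. We may therefore omit factors $e^{C|x|}$ from pointwise estimates. Walls of width $w$ on a grid of mesh $\asymp\varepsilon$ then contribute, per unit time,
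$$O(\dot w^2w/\varepsilon)\ \text{ to }\mathcal K,\qquad O\big(1/(w\varepsilon)\big)\ \text{ to }\mathcal I. \tag{4}$$

### C. End-points with the same copula

The next construction refines its cells towards the initial and final times, in analogy with branched microstructure near an interface [14].

**Proposition 1.** *Under Assumption A, if the copulas agree, then $G(E)\lesssim E^{-9/5}$ for large $E$.*

*Proof.* First let $\rho_f=\rho_0$. Let $\mathcal P_0$ be a square grid of small mesh $L$. Obtain $\mathcal P_{k+1}$ by bisecting every cell of $\mathcal P_k$, alternately in $x_1$ and $x_2$. Put
$$\varepsilon_k=2^{-k/2}L,\qquad w_k=\varepsilon_k^{7/3},\qquad \tau_k=\tfrac38(\varepsilon_k/L)^4,$$
so that $\sum_{k\ge0}\tau_k=1/2$. On each cell of $\mathcal P_k$, let $q_k$ be the product function with the same marginals as the restriction of $\rho_0$.

The stages run in the order $\dots,2,1,0$. Stage $k$ lasts $\tau_k$ and starts from $q_{k+1}$, with walls of width $w_{k+1}$ on the lines of $\mathcal P_{k+1}$.

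In the first half of the stage, keep the walls fixed and interpolate linearly from $q_{k+1}$ to $q_k$. Suppose that the parent cell $I\times J$ was bisected in $x_1$. On either child, $q_{k+1}$ and $q_k$ have the same $x_1$-marginal, so the interpolant is a product. Since $|\partial_1\partial_2\log\rho_0|\le C$, their normalized $x_2$-factors have ratio $1+O(\varepsilon_k^2)$. Integrating their difference gives a velocity $(0,\omega_2(x_2))$ with
$$|\omega_2|\lesssim\varepsilon_k^2\operatorname{dist}(x_2,\partial J)/\tau_k .$$
After the walls are inserted, the speed is still $O(\varepsilon_k^3/\tau_k)$.

In the second half, widen the walls of $\mathcal P_k$ linearly to $w_k$. Close the other walls, with width proportional to the square root of the remaining time.

Throughout, $\mathcal D=0$. Inside the cells, the logarithmic gradients of the $q_k$ and their interpolants are $O(1+|x|)$. By (4),
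$$\mathcal K\lesssim\sum_k\frac{\varepsilon_k^6+w_k^3/\varepsilon_k}{\tau_k}\lesssim L^4\sum_k\varepsilon_k^2\lesssim L^6,\qquad \mathcal I\lesssim\sum_k\frac{\tau_k}{w_k\varepsilon_k}\lesssim L^{-4}\sum_k\varepsilon_k^{2/3}\lesssim L^{-10/3}.$$
The path tends weakly to $\rho_0$ as $t\downarrow0$. Retrace it on $[1/2,1]$.

For general end-points with equal copulas, push this loop forward by $\Psi_t$. These maps act on the coordinates separately, so $\mathcal D$ remains zero. They are uniformly bi-Lipschitz, and in this separable case the Monge–Ampère equation gives $|\nabla^2\Psi|\lesssim1+|x|$. Hence the bounds on $\mathcal K$ and $\mathcal I$ persist. Apply Lemma 1 with $L=CE^{-3/10}$. ∎

### D. General end-points

**Proposition 2.** *Under Assumption A, $G(E)\lesssim1/E$ for large $E$.*

*Proof.* Let $C_j$ be the squares of a grid of small mesh $\varepsilon$, with centers $\xi_j$. Put $z_j(t)=\Psi_t(\xi_j)$ and $z_k'(t)=\Psi_t(\Psi^{-1}\xi_k)$. Within each family, the points stay at least a constant multiple of $\varepsilon$ apart.

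*Opening.* Fix a small constant $t_0$. On $[0,t_0]$, insert walls of width $w=\varepsilon\sqrt t$ on the grid, while translating the contents of $C_j$ rigidly with $z_j(t)$. Neighboring cells drift by $O(\varepsilon t)$ relative to each other, so they remain disjoint up to time $2t_0$. By (4), this phase contributes $O(\varepsilon^2)$ to $\mathcal K$ and $O(\varepsilon^{-2})$ to $\mathcal I$.

On $[t_0,2t_0]$, interpolate linearly from $\rho_0$ to its mean within each cell, first along rows and then along columns. Then contract each cell about its center by a small fixed factor $\kappa$. The result is a family of *packets* with masses $\rho_0(C_j)$. All have the same product shape, supported in a square of side $\kappa\varepsilon$.

*Closing.* On $[1-2t_0,1]$, use the same construction for $\rho_f$ and the points $z_k'$, backwards in time.

*Exchange.* For $e=(j,k)$, put $\pi_e=\rho_0(C_j\cap\Psi^{-1}C_k)$, and keep only the pairs with $\pi_e>0$. Each index belongs to boundedly many pairs, and $|z_j-z_k'|+|\dot z_j-\dot z'_k|\lesssim\varepsilon$ for each pair. Regard packet $j$ as a superposition of copies with masses $\pi_{(j,k)}$. On $[1/3,2/3]$, let $z_e(t)$ interpolate linearly between $z_j(t)$ and $z'_k(t)$.

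We choose offsets $|o_e|\le c\varepsilon$, with $c$ small, so that:

- two pairs sharing an index have offsets whose first components differ by more than $\kappa\varepsilon$;
- the points $z_e(t)+o_e$ remain more than $2\kappa\varepsilon$ apart.

Choose them one at a time. Only boundedly many earlier choices constrain $o_e$. Each excludes at most a strip of width $2\kappa\varepsilon$ and the $2\kappa\varepsilon$-neighborhood of a curve of length $O(\varepsilon)$. The excluded area is $O(\kappa\varepsilon^2)$, so a choice exists when $\kappa$ is small.

On $[2t_0,1/3]$, move the copies to their offsets, first horizontally and then vertically. Next let them follow $z_e+o_e$. Finally, remove the offsets in reverse order. Copies overlap only when they have the same second coordinate, so the density is a product on each component of $\{\sigma_t>0\}$.

Outside the first and last intervals of length $t_0$, we have $|\omega-\bar v|\lesssim\varepsilon$, and the Fisher information is $O(\varepsilon^{-2})$ by convexity. At all times, each component has diameter $O(\varepsilon)$, and the density on it is a product times $e^r$ with $|\nabla r|\lesssim\varepsilon$. Choose $V$ to cancel the product part and the value of $\bar v$ at one point of the component. Then
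$$\mathcal K+\mathcal D\lesssim\varepsilon^2,\qquad\mathcal I\lesssim\varepsilon^{-2}.$$
Apply Lemma 1 with $\varepsilon=CE^{-1/2}$. ∎

## V. Lower bounds

Throughout this section Assumption A holds and $m\not\equiv0$. Choose a time interval $I\subset(0,1)$ and a disc $B$ such that $|m|\ge c$ on a neighborhood of the points $(t,\Psi_t(\xi))$ with $(t,\xi)\in I\times B$. If the copulas differ, analyticity lets us also arrange $|\partial_1\partial_2\phi|\ge c$ there. All estimates take place in a fixed compact set, on which $e^\phi\asymp\bar h\asymp1$.

Consider a protocol with
$$S-S_*\le g,\qquad\mathcal E\le E,\qquad E\ge1,\qquad 0<gE\le\delta, \tag{5}$$
where $\delta$ is a small constant. Implied constants are independent of $\delta$, and $o(1)$ denotes a quantity that tends to zero with $\delta$. The length $L=\delta^{-1/12}g^{1/6}$ satisfies
$$L=o(1),\qquad E\sqrt g\,L^3\le\delta^{3/4},\qquad \sqrt g/L=\delta^{1/4}L^2. \tag{6}$$

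### A. Good points

For a given $(t,\xi)$, use coordinates $y$ centered at $\Psi_t(\xi)$, and write $Q_\ell=[-\ell,\ell]^2$. Let $M(t,\xi)^2$ be the supremum over $\ell\le1$ of the mean of $\rho_t|u_t|^2$ on $Q_\ell$. Call $(t,\xi)$ *good* if $\rho_t>0$ and $U_t$ are smooth and the following hold.

**(G1)** For every $\ell\le1$, the means of $h|u|^2$ over $Q_\ell$ and over each of its two axes are at most $Kg$. The corresponding means of $|\nabla\sqrt h|^2$ are at most $KE$.

**(G2)** For every $t'\in[0,1]$, we have $\big|\int_t^{t'}M(s,\xi)\,ds\big|\le K\sqrt g\,|t-t'|$.

By (2) and (3), the local space-time integrals of $h|u|^2$ and $|\nabla\sqrt h|^2$ are $O(g)$ and $O(E)$. The Hardy–Littlewood weak-type inequality shows that (G1) fails on a set of measure $O(1/K)$. It also gives $\int_BM(s,\xi)\,d\xi\lesssim(\int\rho_s|u_s|^2)^{1/2}$. A further application, in time, bounds the failure set of (G2) in the same way. Fix $K$ so that good points fill at least half of $I\times B$.

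**Lemma 2.** *Let $(t,\xi)$ be good, $w\le\ell\le c$ and $t'\in[0,1]$. Let $\zeta$ and $\chi\ge0$ be Lipschitz functions supported in $Q_{2\ell}$, with $|\nabla\chi|\lesssim1/w$ and $|\nabla\zeta|\lesssim\chi/w$. Let $\zeta_s,\chi_s$ be their compositions with $\Psi_t\circ\Psi_s^{-1}$. Put $n(s)^2=\int\chi_s^2\rho_s$ and $D=|t-t'|\sqrt g\,\ell/w$. Then*
$$\Big|\int\zeta\rho_t-\int\zeta_{t'}\rho_{t'}\Big|\lesssim D\big(D+\min\{n(t),n(t')\}\big).$$

*Proof.* We have $\frac d{ds}\int\zeta_s\rho_s=\int\rho_s\,u\cdot\nabla\zeta_s$, and likewise for $\chi_s^2$. Cauchy–Schwarz gives $|\dot n|\lesssim\ell M/w$ and $|\frac d{ds}\int\zeta_s\rho_s|\lesssim n\ell M/w$. Integrate both using (G2). ∎

At $t'=0$ the protocol and the geodesic agree. Suppose that $\zeta$ is supported in an $O(w)\times O(\ell)$ rectangle in $Q_\ell$, with $|\zeta|\lesssim1$ and $|\nabla\zeta|\lesssim1/w$. Applying the lemma to $\zeta e^\phi$ gives
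$$\Big|\int\zeta\,(h-\bar h)\Big|\lesssim w\ell\,(d+d^2),\qquad d=\sqrt{g\ell/w^3}. \tag{7}$$

Take $w=\ell=(g/E)^{1/4}$, so that $d=o(1)$. Poincaré's inequality, summed over dyadic squares using (G1), shows that the mean of $|\sqrt h-\sqrt{h(0)}|^2$ on $Q_\ell$ is $O(E\ell^2)=o(1)$. Together with (7), this gives $h(0)\asymp1$ at every good point.

### B. Local product structure

The energies in (G1) give little control where $h$ is small. The following lemma handles this degeneracy. Related rigidity results for nearly split maps appear in [15]. Here the hypotheses apply only on a sublevel set of the map itself.

**Lemma 3.** *For all sufficiently large $N$, the following holds. Let $Z=(Z_1,Z_2)$ be $C^1$ on the unit square, and write $|Z|=\max_i|Z_i|$. Suppose that $|Z|\le1/4$ on one full row and one full column, and that*
$$\int_{|Z|\le2}|\nabla Z|^2\le N,\qquad\int_{|Z|\le2}\big(|\partial_2Z_1|^2+|\partial_1Z_2|^2\big)\le N^{-2}.$$
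*Then both coordinate projections of $\{|Z|>1\}$ have measure at most $N^{-2}$.*

The proof is in the Appendix.

At a good point, put $a(y_1)=h(y_1,0)$ and $b(y_2)=h(0,y_2)/h(0)$. Let $\ell(t,\xi)\in(0,\infty]$ be the first distance along either axis at which $|\log(h/h(0))|=1$. We think of it as the distance to the nearest wall.

**Lemma 4.** *At a good point, if $\ell\le\min\{\ell(t,\xi),L\}$, then*
$$\int_{Q_\ell}|h-ab|\lesssim\sqrt g\,\ell^3. \tag{8}$$

*Proof.* Define
$$F_1=-\frac{U+T_2\log h}{T_1-T_2},\qquad F_2=\frac{U+T_1\log h}{T_1-T_2}.$$
Then $F_1+F_2=\log h$. By (3), $\partial_2F_1=u_2/(T_1-T_2)$ and $\partial_1F_2=-u_1/(T_1-T_2)$. Set $Z_1=F_1-F_1(y_1,0)$ and $Z_2=F_2-F_2(0,y_2)$.

On the axes $h\asymp1$, so (G1) gives $|Z|\lesssim\sqrt g\,\ell$ there. Consequently
$$\log\frac h{ab}=Z_1(y)-Z_1(0,y_2)+Z_2(y)-Z_2(y_1,0)=Z_1+Z_2+O(\sqrt g\,\ell).$$
In particular, $h\asymp1$ wherever $|Z|\le2$. By (G1), the two integrals in Lemma 3 are $O(E\ell^2)$ and $O(g\ell^2)$. They are invariant under dilation. By (6), the lemma applies with $N=c/(\sqrt g\,\ell)$.

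Thus $|Z|\le1$ on every row and column, apart from exceptional sets of width $O(g\ell^3)$. At the intersection of a non-exceptional row and column,
$$|h-ab|\lesssim\sqrt g\,\ell+\int_{\rm row}\sqrt h\,|u|+\int_{\rm column}\sqrt h\,|u| .$$
The integral of the right side over $Q_\ell$ is $O(\sqrt g\,\ell^3)$.

On any row, $\sup h\lesssim1+\ell\int_{\rm row}|\nabla\sqrt h|^2$. The exceptional columns therefore carry an integral of $h+ab$ that is $O\big(g\ell^4(1+E\ell^2)\big)$. By (6), this is $O(\sqrt g\,\ell^3)$. The exceptional rows are treated in the same way. ∎

### C. Walls are unavoidable

Fix a smooth $k\ge0$ supported in $[-1,1]$ with $\int k=1$, and put $k_w=w^{-1}k(\cdot/w)$.

**Proposition 3.** *If $\delta$ is small, then $\ell(t,\xi)<L$ at every good point. Moreover, $G(E)\gtrsim E^{-9/5}$ for $E\geq1$.*

*Proof.* Suppose $\ell(t,\xi)\ge L$. For a positive function $f$, let $f_{\pm\pm}$ be its four averages against $k_{L/4}(y_1\mp L/2)\,k_{L/4}(y_2\mp L/2)$. Put
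$$R(f)=\log\frac{f_{++}f_{--}}{f_{+-}f_{-+}} .$$
We have $R(ab)=0$, so (8) gives $|R(h)|\lesssim\sqrt g\,L$. By (7), $|R(h)-R(\bar h)|\lesssim\sqrt g/L$.

On the other hand, $m$ has one sign on $Q_L$ and $|m|\ge c$. Hence the cross-ratio of $\bar h$ at the corners of any rectangle spanning the four supports is always at least $e^{cL^2}$, or always at most $e^{-cL^2}$. Integrating gives $|R(\bar h)|\gtrsim L^2$. This contradicts (6).

Now write $\ell=\ell(t,\xi)$. On the axes of $Q_\ell$, (G1) gives $|\log h(y)-\log h(y')|^2\lesssim E\ell\,|y-y'|$. Define
$$w=\frac{c_0}{E\ell}, \tag{9}$$
with $c_0$ so small that $\log h$ varies by at most $1/20$ over a distance $5w$ on these axes. Since it changes by $1$ along some half-axis, we have $w<\ell/50$. In particular, $\ell^2\gtrsim1/E$.

By symmetry, suppose that this is the positive $y_1$-axis. Then
$$\text{the two numbers }\int k_w(y_1-y_*)\,a\,dy_1,\quad y_*\in\{0,\ \ell-3w\},\quad\text{differ by a factor of at least }e^{0.9}. \tag{10}$$
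Test $h$ against $k((y_1-y_*)/w)\,k(2y_2/\ell)$ for these two values of $y_*$. By (6) and (9), the error in (8) is $o(w\ell)$, so the two results differ by a factor bounded away from $1$. For $\bar h$, their ratio is $1+O(\ell)$. Thus $d\gtrsim1$ in (7), which means $w^3\lesssim g\ell$. Therefore
$$1\lesssim gE^3\ell^4\le\delta^{-1/3}g^{5/3}E^3 .$$
With $\delta$ fixed, (5) implies $g\gtrsim E^{-9/5}$. If no protocol satisfies (5), then $G(E)\ge\delta/E$, which is stronger. ∎

### D. Walls in a shearing flow

**Proposition 4.** *If the copulas differ, then $G(E)\gtrsim1/E$ for $E\ge1$.*

*Proof.* We show that (5) is impossible for small $\delta$. Put $\eta=\delta^{1/4}$.

*Claim.* Let $(t,\xi)$ and $(t',\xi)$ be good, with $\ell:=\ell(t,\xi)\le\ell(t',\xi)$. Let $w$ be as in (9) and let $\tau=t'-t$. Then the following cannot hold:
$$\sqrt g\,\ell/\eta\le|\tau|\le\eta w/\ell. \tag{11}$$

Assume (11). We will show that the flow tilts the wall present at time $t$ too much for $h$ to be nearly a product at time $t'$. Below, $a$ and $b$ refer to time $t$, and we may assume (10).

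*Step 1: test functions.* Put $\theta_0=k(2y_1/\ell)$ and $\beta_0=k(2y_2/\ell)$. Let $\beta_1=(y_2/\ell-c_2)\beta_0$, with $c_2$ chosen so that $\int\beta_1b=0$. Then
$$\int y_2\beta_1b=\ell\int(y_2/\ell-c_2)^2\beta_0b\gtrsim\ell^2 .$$
Apply (8), and (7) with both lengths equal to $\ell$, to the mean-zero functions $\ell\theta_0'\beta_0$ and $\ell\theta_0\beta_1'$. Since $\sqrt g/\ell\lesssim\sqrt\delta$ and $\bar h=\bar h(0)+O(\ell)$, we obtain
$$\int\theta_0'a=o(1),\qquad\int\beta_1'b=o(1).$$

By (10), one choice of $y_*$ makes $\int k_w(\cdot-y_*)a$ differ from $\int\theta_0a/\int\theta_0$ by at least a constant. Define a compactly supported function $\theta_1$ by
$$\theta_1'=k_w(\cdot-y_*)-\frac{\theta_0}{\int\theta_0}-c_1\theta_0',$$
where $c_1=O(1)$ is chosen so that $\int\theta_1a=0$. Then $|\theta_1|\lesssim1$ and $|\int\theta_1'a|\gtrsim1$.

Each $\zeta=\theta_i\beta_j$ is supported in $Q_{\ell-2w}$. Its first and second derivatives are $O(w^{-1})$ and $O(w^{-2})$ on the strip $|y_1-y_*|\le w$. Elsewhere they are $O(\ell^{-1})$ and $O(\ell^{-2})$.

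*Step 2: transport.* In the centered coordinates, the geodesic flow from $t$ to $t'$ is
$$\Xi(y)=y+\tau Ay+O(|\tau|\ell^2),\qquad A=T\nabla^2\phi(t,\Psi_t(\xi)),\qquad|A_{12}|,|A_{21}|\gtrsim1 .$$
It moves points of $Q_\ell$ by $O(\eta w)$. Also $e^{\phi_{t'}(\Xi y)-\phi_t(y)}=C_\tau(1+O(|\tau|\ell))$ for a constant $C_\tau\asymp1$.

Apply Lemma 2 at $(t',\xi)$ to $\zeta e^{\phi}$. We can take $\chi$ supported in $Q_\ell$, equal to $1$ on the part of the strip that meets $\operatorname{supp}\zeta$, and at most $w/\ell$ outside a strip twice as wide. By (8) at time $t'$, we have $n(t')^2\lesssim w\ell$. Since $w\ell=c_0/E$, the transport error is
$$O\big(D\sqrt{w\ell}+D^2\big)=O\big(|\tau|\ell^2(\sqrt{gE}+gE)\big)=o(|\tau|\ell^2).$$

We make three further approximations.

- Replacing the exponential factor by $C_\tau$ costs $O(|\tau|\ell^3)$.
- Replacing $h_t$ by $ab$ costs $O(\sqrt g\,\ell^3)$, by (8).
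- Replacing $\zeta\circ\Xi$ by $\zeta+\tau Ay\cdot\nabla\zeta$ costs $O(|\tau|\ell^3+\tau^2\ell^3/w)$.

By (11), each cost is $o(|\tau|\ell^2)$. Hence
$$H_{ij}:=C_\tau^{-1}\!\int\theta_i\beta_jh_{t'}=\int\theta_i\beta_j\,ab+\tau\!\int Ay\cdot\nabla(\theta_i\beta_j)\,ab+o(|\tau|\ell^2).$$

*Step 3: the determinant.* Since $\int\theta_1a=\int\beta_1b=0$, we have $H_{00}\asymp\ell^2$ and $|H_{01}|+|H_{10}|\lesssim|\tau|\ell^2$. The diagonal entries of $A$ drop out of $H_{11}$, leaving
$$H_{11}=\tau A_{12}\!\int\theta_1'a\int y_2\beta_1b+\tau A_{21}\!\int y_1\theta_1a\int\beta_1'b+o(|\tau|\ell^2).$$
By Step 1, the first term has size $\gtrsim|\tau|\ell^2$ and the second is $o(|\tau|\ell^2)$. Since $|\tau|\le\eta$, it follows that $|\det H|\gtrsim|\tau|\ell^4$.

A product function in place of $h_{t'}$ would give determinant zero. So (8) at time $t'$ yields $|\det H|\lesssim\sqrt g\,\ell^5\le\eta|\tau|\ell^4$. This contradiction proves the claim.

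*Step 4: counting good times.* Fix $\xi$. For $r=L,L/2,L/4,\dots$, let $I_r$ be the set of good times in $I$ with $r/2<\ell(t,\xi)\le r$. By Proposition 3, these sets contain all good times in $I$.

Suppose $I_r$ is nonempty. Cover $I$ by intervals of length $\eta c_0/(Er^2)$, which is at most $\eta\le|I|$. By the claim, the part of $I_r$ in any one of them has diameter at most $\sqrt g\,r/\eta$. Thus
$$\sum_r|I_r|\lesssim\eta^{-2}\sum_rE\sqrt g\,r^3\lesssim\eta^{-2}\delta^{3/4}=\delta^{1/4}.$$
For small $\delta$, this contradicts the fact that good points fill half of $I\times B$. Hence $G(E)\ge\delta/E$. ∎

This completes the proof of Theorem 1.

## VI. Work versus entropy production

Let $\rho_f=\rho_0$. The heat drawn from bath $i$ is $Q_i=\iint\rho\,v_i\,\partial_iU$ [1]. In accordance with the first law, the work delivered over the cycle is $W=Q_1+Q_2$.

Finite action and finite integrated Fisher information justify the chain rule for entropy [16]. Over a cycle it gives $\iint v\cdot\nabla\rho=0$. Using (1), we obtain
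$$\frac{Q_1}{T_1}+\frac{Q_2}{T_2}=-S,\qquad W=(T_1-T_2)\,\Gamma(\rho,v)-\iint\rho|v|^2. \tag{12}$$
Let $W_{\max}(s,E)$ be the supremum of $W$ over admissible cycles through $\rho_0$ with $S\le s$ and $\mathcal E\le E$.

**Theorem 2.** *Let $\rho_0$ satisfy Assumption A. There are constants $c,C$ such that, whenever $C/E\le s\le E/C$,*
$$c\sqrt{sE}\le W_{\max}(s,E)\le\tfrac12(T_1-T_2)\sqrt{sE}.$$

The upper bound is a Cauchy–Schwarz estimate of the kind found in [17]. The new point is that potentials attain its order. The construction creates a bit in the hot coordinate and erases it in the cold one, following the ideas of Szilard and Landauer [18].

*Proof.* By (12) and Cauchy–Schwarz,
$$W+\frac{T_1+T_2}2\,S=\frac{T_1-T_2}2\Big(\frac{Q_1}{T_1}-\frac{Q_2}{T_2}\Big)\le\frac{T_1-T_2}2\sqrt{S\mathcal E}.$$

For the lower bound, use the opening and closing phases of Proposition 2 with $\Psi=\mathrm{Id}$. They contribute $O(1)$ to $\Gamma$, by Cauchy–Schwarz. Between them, perform the following loop $n$ times in every cell.

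1. Regard the packet as two copies of half its mass, and slide them apart horizontally until they are disjoint.
2. Translate the copies, keeping them disjoint, until one is directly above the other.
3. Slide them together vertically to the original position.

In move 1, $\omega_2=0$, so the contribution to $\Gamma$ is the increase in entropy, namely $\log2$. In move 2, the velocity is constant on each copy, and the contribution is zero. In move 3, $\omega_1=0$, and it is again zero.

During each move, every component is a product on which $\omega_i$ depends only on $x_i$. The loops therefore add nothing to $\mathcal D$. Altogether,
$$\mathcal K\lesssim n^2\varepsilon^2,\qquad\mathcal D\lesssim\varepsilon^2,\qquad\mathcal I\lesssim\varepsilon^{-2},\qquad\Gamma(\sigma,\omega)=n\log2+O(1).$$
Take $\varepsilon$ to be a large multiple of $E^{-1/2}$, and $n$ the integer part of a small multiple of $\sqrt{sE}$. Lemma 1 gives a cycle with $S\le s$ and $\mathcal E\le E$. By (12), its work is at least
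$$(T_1-T_2)\big(n\log2-O(1)\big)-T_1s .$$
This exceeds $c\sqrt{sE}$ in the stated range. ∎

**Remark 2.** Put $\eta_C=1-T_2/T_1$. By (12), the efficiency of an engine is $W/Q_1=\eta_CW/(W+T_2S)$. Consider cycles with effort at most $E$ that deliver work at least $W_0$, where $C\le W_0\le E/C$. Theorem 2 shows that their best efficiency falls short of $\eta_C$ by an amount of exact order $W_0/E$. □

## VII. Conclusions

For the planar two-temperature system and end-points satisfying Assumption A, the cost of using only potential forces is governed by the control effort. Unless a potential generates the geodesic, the cost has order $E^{-1}$ when the transition changes the copula and order $E^{-9/5}$ when it preserves it. The same resource sets the exchange rate between work and entropy production.

The protocols constructed here are optimal up to constant factors. We have not determined those constants or the exact optimizers at a given $E$. The lower bounds use the scale invariance of the Dirichlet integral in the plane, and we make no claim about the exponents for three or more degrees of freedom.

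## Appendix: Proof of Lemma 3

The proof combines a logarithmic estimate, in the spirit of [19], with induction on energy, a strategy familiar from [20].

Put
$$\Delta=N^{-1/8},\qquad H_*=\exp(-N^{1/10}),\qquad d\mu=|\nabla Z|^2\mathbf 1_{|Z|\le2}\,dy .$$
All rectangles are axis-parallel and lie in the unit square. A rectangle $R$ is *$(\lambda,H)$-clear* if both projections of $R\cap\{|Z|>\lambda\}$ have measure at most $H$. It has a *$\lambda$-cross* if $|Z|\le\lambda$ on one of its full rows and one of its full columns.

**Step 1: thin extensions.** *Let $\lambda\le1$. If a $(\lambda,H)$-clear rectangle is extended across one side by a distance at most $r$, the result is $(\lambda+\Delta,\,H+N^2r)$-clear.*

The new lines parallel to that side have measure at most $r$. On a transverse line where $|Z|$ rises from $\lambda$ to $\lambda+\Delta$, the integral of $|\nabla Z|^2\mathbf 1_{|Z|\le2}$ is at least $\Delta^2/r$. Such lines have measure at most $Nr/\Delta^2\le N^2r$.

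**Step 2: restoring the level.** *Let $R$ have a $\lambda$-cross with $0\le\lambda\le1/2$, and let $H\ge H_*$. If $R$ is $(1,H)$-clear, or if $\mu(R)\le N^{-2}$, then $R$ is $(\lambda+\Delta,\,N^6H)$-clear.*

If a side of $R$ is shorter than $N^{5/2}H$, apply Step 1 on both sides of the appropriate line of the cross. Otherwise, define
$$f=\big(\min\{|Z_1|,1\}-\lambda\big)_+\,\min\{1,(2-|Z|)_+\}.$$
This function vanishes on the cross, and $\int_R|\nabla f|^2\lesssim\mu(R)\le N$. Almost everywhere on $\{|Z|\le1\}$ we have $|\partial_2f|\le|\partial_2Z_1|$. If $R$ is $(1,H)$-clear, the rest of $R$ has area at most $H^2$. Under either hypothesis, every rectangle $A\subset R$ therefore satisfies
$$\int_A|\partial_2f|\lesssim|A|^{1/2}N^{-1}+H\sqrt N .$$

Let $A$ have width $\alpha\ge NH$ and height $N^{3/2}\alpha$. Then
$$\frac{\alpha}{|A|}\int_A|\partial_1f|+\frac{N^{3/2}\alpha}{|A|}\int_A|\partial_2f|\lesssim N^{-1/4}. \tag{13}$$
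By Poincaré's inequality, this bounds the mean oscillation of $f$ on $A$.

Start with any such $A$ of width $NH$. Enlarge it inside $R$, keeping its shape, by successive factors of at most $2$ until it spans $R$ in one direction. This takes $O(\log(1/H_*))=O(N^{1/10})$ steps. The last rectangle is traversed by a line of the cross, so (13) also bounds the mean of $f$ on it. Hence the mean of $f$ on $A$ is $O(N^{1/10-1/4})$, which is less than $\Delta/2$.

Apply the one-dimensional Sobolev inequality on the rows and columns of $A$, followed by Poincaré's inequality on $A$. Both projections of $A\cap\{f>\Delta\}$ have measure
$$\lesssim\frac{(\text{height})^2}{\text{width}}\,\Delta^{-2}\int_A|\nabla f|^2=N^4H\Delta^{-2}\int_A|\nabla f|^2 .$$
Cover $R$ by such rectangles with bounded overlap. The projections of $R\cap\{f>\Delta\}$ then have measure $O(N^{21/4}H)$. The same holds for the analogous function $\tilde f$ built from $Z_2$.

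Every full row or column meets the cross. If $f,\tilde f\le\Delta$ along it, continuity prevents $|Z|$ from exceeding $\lambda+\Delta$ there. This proves Step 2.

**Step 3: induction.** Put $H_j=N^{11(j+1)}H_*$. We prove:

*If $\mu(R)\le2^jN^{-2}$ and $R$ has a $\lambda$-cross with $\lambda\le\frac12-3j\Delta$, then $R$ is $(\lambda+\Delta,H_j)$-clear.*

The case $j=0$ follows from Step 2. Let $j\ge1$ and $H=H_{j-1}$. The cross divides $R$ into at most four rectangles. After a reflection and translation, write one of them as $R'=[0,a]\times[0,b]$, with $|Z|\le\lambda$ on its left and bottom edges.

Choose lines $y_1=a_*$ and $y_2=b_*$ that each bisect $\mu(R')$. By the induction hypothesis, the left half $[0,a_*]\times[0,b]$ and the bottom half $[0,a]\times[0,b_*]$ are $(\lambda+\Delta,H)$-clear.

If $a-a_*\le4N^2H$ or $b-b_*\le3H$, Step 1 shows that $R'$ is $(1,5N^4H)$-clear. Otherwise, proceed as follows.

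1. By Step 1, $[0,a]\times[0,b_*+3H]$ is $(\lambda+2\Delta,\,4N^2H)$-clear. It therefore has a full column with $y_1\in[a_*,a]$ on which $|Z|\le\lambda+2\Delta$.
2. This column and the bottom edge form a cross for $[a_*,a]\times[0,b_*+3H]$. That rectangle lies in the right half, so by induction it is $(\lambda+3\Delta,H)$-clear.
3. Some height in $[b_*,b_*+3H]$ avoids the exceptional rows of both this rectangle and the left half. At that height, $|Z|\le\lambda+3\Delta$ across all of $R'$.
4. This row and the left edge form a cross for the top half. By induction, the top half is $(\lambda+4\Delta,H)$-clear.

In every case $R'$ is $(1,5N^4H)$-clear, so $R$ is $(1,20N^4H)$-clear. By Step 2, $R$ is $(\lambda+\Delta,\,20N^{10}H)$-clear. Since $20N^{10}H\le H_j$, the induction is complete.

Finally, take $\lambda=1/4$ and $j=\lceil3\log_2N\rceil$. For large $N$, we have $3j\Delta\le1/4$ and
$$H_j=\exp\big(O(\log^2N)-N^{1/10}\big)\le N^{-2}.$$
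This proves Lemma 3. ∎
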